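# How Much Adverse Training Can Gradient Descent Do? Sharp Bounds for Physics-Informed Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent on a physics-informed neural network (PINN) can raise the PDE residual loss or the boundary loss while lowering their sum. Hwang and Lim called this adverse training, characterized it one step at a time through a dual cone, and designed Dual Cone Gradient Descent (DCGD) to prevent it. We ask how much adverse training can accumulate over a whole run. We add up all increases of the two losses over $T$ steps and divide by the initial loss. For a fixed learning rate in the standard stable range, the worst case has order $T^{1/2}$ for smooth losses and order $T^{1/3}$ for smooth convex losses. For PINNs whose residuals are affine in the parameters, it is
$$\Big(\frac1\pi+o(1)\Big)\log\min\{N_r,\,N_b,\,d,\,\log T\},$$
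where $N_r$, $N_b$ and $d$ count collocation points, boundary points and parameters. For general PINNs one further term of order $\sqrt{\lambda\nu T}$ appears, where $\lambda$ is the learning rate and $\nu$ measures the curvature of the residual map. Every bound is matched by an example in which both losses can vanish together. For DCGD the same quantity is at most one.

## 1 Introduction

PINNs [1] approximate the solution of a partial differential equation by minimizing the sum of a residual loss $\mathcal L_r$ and a boundary loss $\mathcal L_b$. Competition between these terms is a standard explanation for failures of training [3, 4].

Hwang and Lim [2] made this competition precise. A gradient step increases one of the losses to first order exactly when the total gradient lies outside the dual cone of the two individual gradients. They observed such adverse training for Burgers' equation and proposed DCGD, which keeps every update in the cone.

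Their criterion concerns a single step, and it leaves the cumulative effect open. Since the total loss decreases, no single rise can exceed the initial loss. However, the same error might be passed between the interior and the boundary many times. How often can gradient descent undo its own work in this way?

In this paper, we answer this question in four settings. Let $\mathcal A_T$ be the sum of all increases of $\mathcal L_r$ and $\mathcal L_b$ over $T$ steps, divided by the initial loss. Let $\beta$ be the smoothness constant and $\lambda\le 1/(2\beta)$ the learning rate. Put $\tau=\lambda\beta T$ and $n=\min\{N_r,N_b,d,\log\tau\}$.

| Losses | Worst case of $\mathcal A_T$ under gradient descent | Result |
|---|---|---|
| smooth | $\Theta(\tau^{1/2})$ | Theorem 4.1 |
| smooth and convex | $\Theta(\tau^{1/3})$ | Theorem 4.1 |
| linear PINN | $(\frac1\pi+o(1))\log n$ | Theorem 4.2 |
| PINN with nonlinearity $\nu$ | $\Theta(\log n+\sqrt{\lambda\nu T})$ | Theorem 4.3 |

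Convexity therefore offers limited protection, even when an exact solution exists. A constant neural tangent kernel (NTK) offers almost complete protection, however ill-conditioned or imbalanced it is. In this range of learning rates, adverse training of polynomial size requires a model that is nonlinear in its parameters.

## 2 Preliminaries

**Notation.** Norms are Euclidean or operator norms, $\log$ is the natural logarithm, and $x_+=\max\{x,0\}$. For a sequence, $\Delta x_t=x_{t+1}-x_t$ and $\operatorname{Var}(x_t)=\sum_{t<T}|\Delta x_t|$. The letters $c,C$ denote positive absolute constants.

**Related Works.** Methods that remove gradient conflicts include PCGrad [5], DCGD [2], ConFIG [6] and the Chebyshev-center rule [7]. Their convergence theory concerns stationarity. Conflicts have been measured by alignment scores [8] and by the fraction of updates outside the dual cone [9], with estimates of their effect over one or two steps. To our knowledge, the cumulative increase of the individual losses has not been studied.

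The closest quantitative results are the path length bounds of Gupta, Balakrishnan and Ramdas [10]. Applied to the residual vector of a linear PINN, their bound for quadratics gives $\mathcal A_T=O(1+\min\{\sqrt d,\sqrt{\log\kappa}\})$, where $\kappa$ is the condition number. That order is sharp for path length. Theorem 4.2 shows that adverse training is exponentially smaller. Our linear example borrows their use of geometrically spaced eigenvalues.

Two classical ideas enter the proofs. The first is the logarithmic growth of triangular truncation [11, 12], whose sharp constant was found in [13] and which also appears in the analysis of cyclic iterative methods [14]. We prove the version we need in Lemma A.2. The second is the fractional time regularity of convex gradient flows [15], of which (A.3) below is a discrete analogue.

**Physics-Informed Neural Networks.** Consider the problem $\mathcal N[u]=f$ in $\Omega$, $\mathcal B[u]=g$ on $\partial\Omega$, and a model $u(\cdot;\theta)$ with $\theta\in\mathbb R^d$. Let $\rho_r(\theta)$ list the residuals at $N_r$ fixed collocation points, scaled by $\sqrt{2/N_r}$. Define $\rho_b(\theta)$ likewise from $N_b$ boundary points. Then
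$$\mathcal L_r=\tfrac12\|\rho_r\|^2,\qquad \mathcal L_b=\tfrac12\|\rho_b\|^2,\qquad \mathcal L=\mathcal L_r+\mathcal L_b .$$
Constant loss weights can be absorbed into $\rho=(\rho_r,\rho_b)$. We write $J$ for the Jacobian of $\rho$, so that $JJ^\top$ is the NTK. The PINN is *linear* if $\rho$ is affine. This covers linear PDEs with fixed features, as well as linearized networks.

More generally, two nonnegative losses form a *$\beta$-smooth pair* if $\nabla\mathcal L_r$, $\nabla\mathcal L_b$ and $\nabla\mathcal L$ are $\beta$-Lipschitz. Gradient descent is the iteration $\theta_{t+1}=\theta_t-\lambda\nabla\mathcal L(\theta_t)$. Throughout, we assume
$$0<\lambda\le\frac1{2\beta},\qquad \tau:=\lambda\beta T\ge3,\qquad \mathcal L(\theta_0)>0 .$$
The range of $\lambda$ is the one used in [2, Theorem 4.5].

## 3 Measuring Adverse Training

The dual cone at step $t$ is
$$\mathbf K_t^*=\{v:\langle v,\nabla\mathcal L_r(\theta_t)\rangle\ge0,\ \langle v,\nabla\mathcal L_b(\theta_t)\rangle\ge0\}.$$
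Counting the steps with $\nabla\mathcal L(\theta_t)\notin\mathbf K_t^*$ says little about their effect. For the losses $\frac12(\theta-1)^2$ and $\frac12(\theta+1)^2$ with $0<\theta_0<1$, every step is adverse, yet the first loss rises by less than $\frac12$ in total. We therefore add up the increases themselves.

**Definition 3.1.** The *cumulative adverse training* of a sequence $(\theta_t)$ is
$$\mathcal A_T=\frac1{\mathcal L(\theta_0)}\sum_{t<T}\ \sum_{i\in\{r,b\}}\big(\mathcal L_i(\theta_{t+1})-\mathcal L_i(\theta_t)\big)_+ .$$

To relate this to the dual cone, set $\mu_t=\sum_i\big(-\langle\nabla\mathcal L_i(\theta_t),\nabla\mathcal L(\theta_t)\rangle\big)_+$. At most one of the two terms is nonzero. If the two gradients are nonzero, with angle $\phi_t$ and norm ratio $R_t$, then
$$\mu_t=\|\nabla\mathcal L_r(\theta_t)\|\,\|\nabla\mathcal L_b(\theta_t)\|\,\big(-\cos\phi_t-\min\{R_t,1/R_t\}\big)_+ .$$
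The last factor is the margin by which the criterion of [2, Theorem 4.2] fails.

**Proposition 3.2.** *For gradient descent on a $\beta$-smooth pair,*
$$\Big|\mathcal A_T-\frac{\lambda}{\mathcal L(\theta_0)}\sum_{t<T}\mu_t\Big|\le2\lambda\beta\le1 .$$

Thus $\mathcal A_T$ also measures the total violation of the dual cone condition.

Some restriction on $\lambda$ is needed. Take a linear PINN with two residuals whose NTK has eigenvalues $2/\lambda$ and $0$. In its eigenbasis, let both the initial residual and the boundary direction be $(1,1)/\sqrt2$. The whole loss then changes sides at every step, and $\mathcal A_T=T$.

## 4 Main Results

We treat general losses first, then linear and nonlinear PINNs, and finally compare with DCGD. The proofs are given in Appendix A.

### 4.1 Smooth and Convex Losses

**Theorem 4.1.** *Run gradient descent on a $\beta$-smooth pair.*

1. *In general, $\mathcal A_T\le2\tau^{1/2}+1$.*
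2. *If both losses are convex, then $\mathcal A_T\le25\tau^{1/3}+4$.*

*Both exponents are optimal. For all $\lambda,\beta,T$, there is a $\beta$-smooth pair on $\mathbb R$ with $\mathcal A_T\ge c\tau^{1/2}-C$, and a convex $\beta$-smooth pair on $\mathbb R^2$ with $\mathcal A_T\ge c\tau^{1/3}-C$, for suitable initial points. In each pair the losses have a common zero.*

The exponent $1/3$ has a geometric meaning. A convex function of unit size can steer gradient descent through $M$ oscillations of amplitude $M^{-3/2}$. A loss that changes by a constant across each oscillation needs a smoothness constant of order $M^3$. The upper bound shows that no construction in any dimension does better.

### 4.2 Linear PINNs

**Theorem 4.2.** *Let $n=\min\{N_r,N_b,d,\log\tau\}$. Gradient descent on a linear PINN with $\|J\|^2\le\beta$ satisfies*
$$\mathcal A_T\le\frac1\pi\log n+21 .$$
*Conversely, for all $N_r,N_b,d,\lambda,\beta,T$ with $n\ge3$, there is such a PINN, whose losses have a common zero, and an initial point with*
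$$\mathcal A_T\ge\frac1\pi(\log n-\log\log n)-C .$$

The upper bound assumes neither that the equations are solvable nor that the NTK is invertible. In it, $\log\tau$ may be replaced by $\log(3\kappa)$, where $\kappa$ is the ratio of the extreme nonzero eigenvalues of the NTK. For a two-point boundary value problem, $N_b=2$, so adverse training is bounded by an absolute constant for all time.

The logarithm arises as follows. Gradient descent removes the spectral components of the residual from the fastest to the slowest. When one component disappears, the boundary loss changes through its correlation with the slower components that remain. These correlations form the triangular part of the boundary projection in the eigenbasis of the NTK.

### 4.3 Nonlinear PINNs

**Theorem 4.3.** *Let $\rho$ be continuously differentiable and let $0\le\nu\le\beta$. Suppose that, on the closed ball of radius $\sqrt{\lambda T}\,\|\rho(\theta_0)\|$ about $\theta_0$, we have $\|J\|^2\le\beta$ and $J$ is Lipschitz with constant $\nu/\|\rho(\theta_0)\|$. Then gradient descent satisfies*
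$$\mathcal A_T\le\frac1\pi\log n+6\sqrt{\lambda\nu T}+27 .$$
*For all values of the parameters, there is such a problem, whose losses have a common zero, with $\mathcal A_T\ge c(\log n+\sqrt{\lambda\nu T})-C$.*

The ratio $\nu/\beta$ is a uniform version of the laziness criterion of Chizat, Oyallon and Bach [16]. The linear bound persists for about $1/(\lambda\nu)$ steps. The theorem also covers later times, when the linearization need not describe the iterates.

The examples in Theorems 4.2 and 4.3 are PINN losses for an actual PDE. Take the Laplace equation on a disk with zero boundary data and distinct sample points. Choose smooth functions $\varphi_k$ dual to the scaled functionals that evaluate the Laplacian at the collocation points and the function at the boundary points. The model $\sum_k\rho_k(\theta)\varphi_k$ then has any prescribed residual map $\rho$.

### 4.4 Comparison with DCGD

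DCGD updates $\theta_{t+1}=\theta_t-\lambda g_t$ with $g_t\in\mathbf K_t^*$. Write $a=\nabla\mathcal L_r(\theta_t)$ and $b=\nabla\mathcal L_b(\theta_t)$. The three rules of [2] are as follows.

- *Projection* keeps $a+b$ if it lies in $\mathbf K_t^*$. Otherwise it removes the component of $a+b$ along the gradient that conflicts with it.
- *Average* keeps $a+b$ if it lies in $\mathbf K_t^*$. Otherwise it averages the projections of $a+b$ onto $a^\perp$ and $b^\perp$.
- *Center* projects $a+b$ onto the bisector, which gives $\frac12(\|a\|+\|b\|)(a/\|a\|+b/\|b\|)$.

We omit stopping thresholds and set $g_t=a+b$ if $a$ or $b$ vanishes.

**Proposition 4.4.** *On a $\beta$-smooth pair, each of the three rules satisfies $\mathcal A_T\le2\lambda\beta\le1$. If the losses are convex with a common zero $\theta^*$, then also $\mathcal L(\theta_T)\le\|\theta_0-\theta^*\|^2/(\lambda T)$.*

On solvable convex problems, DCGD thus keeps the $O(1/T)$ guarantee of gradient descent and lowers the worst-case adverse training from order $T^{1/3}$ to a constant.

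## 5 Conclusion and Discussion

We determined the worst-case cumulative adverse training of gradient descent for smooth losses, convex losses, and linear and nonlinear PINNs. The results quantify what the dual cone constraint prevents. The amount is polynomial in general, and at most doubly logarithmic in time when the NTK is constant.

Our examples are built for a given horizon and do not use standard architectures. The upper bounds concern full-batch gradient descent and are relative to the total loss. They can be restarted at any iterate, but they allow a very small loss to grow by a large factor. Momentum, Adam, resampled collocation points and more than two losses are left for future work.

## Appendix A. Proofs for Sections 3 and 4

Put $\eta=\lambda\beta\le\frac12$ and $\gamma=\lambda\nu\le\eta$, so that $\tau=\eta T$. For $s>0$, replace $\mathcal L_i(\theta)$ by $\mathcal L_i(\sqrt{\lambda s}\,\theta)/s$ and the learning rate by $1$. This rescales the iterates and preserves $\mathcal A_T$, $\eta$ and $\gamma$. We therefore take $\lambda=1$ unless stated otherwise. In upper bounds we also normalize $\mathcal L(\theta_0)=1$ for general pairs and $\|\rho(\theta_0)\|=1$ for PINNs.

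**Lemma A.1.** *If $\mathcal L(\theta_t)$ is nonincreasing, then for either $i\in\{r,b\}$,*
$$\frac{\operatorname{Var}(\mathcal L_i(\theta_t))}{\mathcal L(\theta_0)}-1\le\mathcal A_T\le\frac{\operatorname{Var}(\mathcal L_i(\theta_t))}{\mathcal L(\theta_0)} .$$

*Proof.* Let $j$ be the other index. Since $\Delta\mathcal L_j=-\Delta\mathcal L_i-|\Delta\mathcal L|$, we have
$$(-\Delta\mathcal L_i)_+-|\Delta\mathcal L|\le(\Delta\mathcal L_j)_+\le(-\Delta\mathcal L_i)_+ .$$
Add $(\Delta\mathcal L_i)_+$ and sum over $t$. ∎

### A.1 Proofs of Proposition 3.2 and Theorem 4.1

Write $g_t=\nabla\mathcal L(\theta_t)$ and $a_t=\|g_t\|^2$ for all $t\ge0$. The descent lemma gives $\Delta\mathcal L\le-\frac34a_t$, so $\sum_ta_t\le\frac43$. Smoothness gives
$$|\Delta\mathcal L_i+\langle\nabla\mathcal L_i(\theta_t),g_t\rangle|\le\eta a_t/2 .$$
Summing over $i$ and $t$ proves Proposition 3.2.

**1. Smooth upper bound.** Nonnegativity and smoothness imply
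$$\|\nabla\mathcal L_i(\theta_t)\|^2\le2\eta\mathcal L_i(\theta_t)\le2\eta. \tag{A.1}$$
Hence $\mu_t\le\sqrt{2\eta a_t}$. By Cauchy–Schwarz, for every $S$,
$$\sum_{t<S}\mu_t\le2\sqrt{\eta S}. \tag{A.2}$$
Together with Proposition 3.2, this proves the first bound.

**2. Convex upper bound.** Cocoercivity [17, Theorem 2.1.5] gives $\langle g_t-g_{t+1},g_t\rangle\ge\|g_t-g_{t+1}\|^2$, that is, $\langle g_t,g_{t+1}\rangle\ge a_{t+1}$. Thus $a_t$ is nonincreasing, and $a_S\le2/S$. By convexity,
$$\mathcal L(\theta_t)-\mathcal L(\theta_{t+1})\ge\langle g_{t+1},g_t\rangle\ge a_{t+1}.$$

Fix an integer $s\ge1$. Let $\bar g_t=(\theta_t-\theta_{t+s})/s$, the mean of $g_t,\dots,g_{t+s-1}$. Then $\|\bar g_t\|^2\le a_t$, and convexity gives
$$\langle g_t,\bar g_t\rangle\ge\frac{\mathcal L(\theta_t)-\mathcal L(\theta_{t+s})}s\ge a_{t+s}.$$
Consequently,
$$\|g_t-\bar g_t\|^2\le2(a_t-a_{t+s}). \tag{A.3}$$
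Convexity of the individual loss $\mathcal L_i$ gives
$$-\langle\nabla\mathcal L_i(\theta_t),\bar g_t\rangle\le\frac{\mathcal L_i(\theta_{t+s})-\mathcal L_i(\theta_t)}s\le\frac1s .$$
Combining this with (A.1) and (A.3), we obtain $\mu_t\le2\sqrt{\eta(a_t-a_{t+s})}+1/s$.

Telescoping gives $\sum_{t\ge S}(a_t-a_{t+s})\le sa_S\le2s/S$. By Cauchy–Schwarz,
$$\sum_{S\le t<2S}\mu_t\le2\sqrt{2\eta s}+\frac Ss .$$
Choose $s=\lceil S(\eta S)^{-1/3}\rceil\le2S(\eta S)^{-1/3}$. The right side is then at most $5(\eta S)^{1/3}$.

Let $S_0=\lceil1/\eta\rceil$. The steps $t<S_0$ contribute at most $3$ by (A.2). The windows with $S=2^jS_0<T$ contribute at most $5\tau^{1/3}/(1-2^{-1/3})\le25\tau^{1/3}$. Proposition 3.2 completes the bound.

**3. Convex lower bound.** For an integer $M\ge1$, put
$$\omega=2\pi M,\qquad \varepsilon=\tfrac12\omega^{-3/2},\qquad \delta=\varepsilon\omega,\qquad \zeta(x)=\varepsilon(1-\cos\omega x)\mathbf 1_{[0,1]}(x).$$
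Then $\zeta\in C^1$, $|\zeta'|\le\delta$, and $\zeta'$ is Lipschitz with constant $\varepsilon\omega^2=1/(4\delta)$. Define
$$\psi_0(x)=\max_{|p|\le1}\Big(px-\frac{p^2}2\Big),\qquad \psi(w)=\max_{|p|\le4\delta}\Big(pw-\frac{p^2}{8\omega}\Big),$$
$$F(x,y)=\psi_0(x)+\psi(y-\zeta(x)).$$
Note that $\psi_0(x)=x^2/2$ for $|x|\le1$ and $\psi'(w)=4\omega w$ for $|w|\le\varepsilon$.

For each $|p|\le4\delta$, the function $\psi_0-p\zeta$ has a nondecreasing derivative. Hence $F$ is a maximum of convex functions and is convex. Moreover, $F(0,0)=0$, $\|\nabla F\|\le2$, and $\nabla F$ is $5\omega$-Lipschitz.

Let $\chi(u)=\int_0^u\min\{1,32v_+\}\,dv$, and set
$$\mathcal L_b=\chi\Big(\frac F2+\frac y{80\varepsilon}\Big),\qquad \mathcal L_r=\chi\Big(\frac F2-\frac y{80\varepsilon}\Big).$$
Both losses are convex and nonnegative, and both vanish at the origin. Each gradient has Lipschitz constant at most $32(1+\frac1{80\varepsilon})^2+\frac52\omega$. The pair is therefore $C_0M^3$-smooth for an absolute constant $C_0\ge100$.

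Take $M=\lfloor(\tau/(2C_0))^{1/3}\rfloor$. We may assume $M\ge1$, since otherwise the claim is trivial. Use the learning rate $h=2/T$. Then $hC_0M^3\le\eta$, so rescaling turns this into a $\beta$-smooth pair with learning rate $\lambda$. Also $h\omega\le\frac18$.

Start from $(x_0,y_0)=(1,0)$ and write $w_t=y_t-\zeta(x_t)$. Suppose that $x_t\in[\frac12,1]$ and $|w_t|\le\varepsilon/2$. Then $F/2\ge\frac1{16}$ and $|y_t|/(80\varepsilon)\le\frac1{32}$, so both arguments of $\chi$ are at least $\frac1{32}$. At this iterate,
$$\nabla\mathcal L=\nabla F,\qquad \mathcal L_b=\frac{\mathcal L}2+\frac{y_t}{80\varepsilon}. \tag{A.4}$$
Since $|\psi'(w_t)\zeta'(x_t)|\le2\delta^2\le\frac1{12}$, we have $x_t-x_{t+1}\in[h/3,2h]$. Furthermore,
$$|w_{t+1}|\le(1-4\omega h)|w_t|+|\zeta(x_{t+1})-\zeta(x_t)|\le(1-4\omega h)\frac\varepsilon2+2h\varepsilon\omega=\frac\varepsilon2 .$$
By induction, these facts hold until $x_t$ first falls below $\frac12$. That happens by time $T$, because $Th/3>\frac12$.

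For $j=0,\dots,M$, let $t_j$ be the last earlier time at which $x_t\ge1-j/(2M)$. Then $\zeta(x_{t_j})$ is within $2h\delta\le\varepsilon/4$ of $\varepsilon(1-(-1)^j)$. Thus $y_{t_j}\le\frac34\varepsilon$ for even $j$ and $y_{t_j}\ge\frac54\varepsilon$ for odd $j$. By (A.4),
$$\operatorname{Var}(\mathcal L_b(\theta_t))\ge\frac M{160}-\frac{\mathcal L(\theta_0)}2 .$$
Since $\mathcal L(\theta_0)\le\frac12$, Lemma A.1 gives $\mathcal A_T\ge M/80-\frac32$.

**4. Smooth lower bound.** Let $1/T\le\gamma\le\eta$. Theorem 4.1 needs only $\gamma=\eta$, and the general case will serve for Theorem 4.3. Put $\omega=\sqrt\gamma/3$ and $\varepsilon=1/(3\sqrt T)\le\omega$. Define
$$(\rho_r,\rho_b)(\theta)=\sqrt2\,\sin(\varepsilon\theta)\,(\cos\omega\theta,\ \sin\omega\theta),\qquad \theta_0=\frac\pi{4\varepsilon}.$$
Then $\rho(0)=0$, $\|\rho(\theta_0)\|=1$, $\|\rho'\|^2\le2\omega^2\le\gamma$ and $\|\rho''\|\le4\sqrt2\,\omega^2\le\gamma$. The second derivatives of $\mathcal L_r$, $\mathcal L_b$ and $\mathcal L=\sin^2(\varepsilon\theta)$ are bounded by $6\omega^2\le\gamma$.

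The iteration is $\theta_{t+1}=\theta_t-\varepsilon\sin(2\varepsilon\theta_t)$. Hence $|\varepsilon\theta_t-\pi/4|\le\frac19$ and $\mathcal L(\theta_t)\in[\frac14,\frac12]$ for $t\le T$. The phase $\omega\theta_t$ decreases in steps of size between $\omega\varepsilon/2$ and $\frac19$, by at least $\sqrt{\gamma T}/18$ in total.

Each multiple of $\pi/2$ that the phase passes is within $\frac19$ of some $\omega\theta_t$. At that iterate, $\mathcal L_b\le\frac1{162}$ for an even multiple and $\mathcal L_b\ge\frac{20}{81}$ for an odd multiple. Lemma A.1 gives $\mathcal A_T\ge c\sqrt{\gamma T}-C$. ∎

### A.2 Proof of Theorem 4.2

The following lemma is a block form of the classical truncation estimates [11–13].

**Lemma A.2.** *Let $P$ be an orthogonal projection, and let $\Pi_0,\dots,\Pi_\ell$ be mutually orthogonal projections with sum $I$. Put $U=\sum_{j<k}\Pi_kP\Pi_j$ and $D=\max\{1,\sum_k\|P\Pi_k\|^2\}$. Then*
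$$2\|U\|\le\frac1\pi\log D+4 .$$

*Proof.* The operator $U+U^*=P-\sum_k\Pi_kP\Pi_k$ is a difference of two operators between $0$ and $I$, so its norm is at most $1$. The operator $S=U-U^*$ is skew-Hermitian. It therefore suffices to show that $|\langle Sx,x\rangle|\le\frac1\pi\log D+3$ for complex unit vectors $x$.

Put $x_k=\Pi_kx$ and $\delta_k=\|P\Pi_k\|^2$, and discard the indices with $\delta_k=0$. Place consecutive intervals $I_k$ of length $\delta_k$ inside $[-D/2,D/2]$. Let $f=Px_k/\delta_k$ on $I_k$ and $f=0$ elsewhere. Set
$$\Phi(s)=\Big\|\int e^{\mathrm i\xi s}f(\xi)\,d\xi\Big\|^2=\Big\|P\sum_kc_k(s)x_k\Big\|^2,$$
where $c_k(s)$ is the mean of $e^{\mathrm i\xi s}$ over $I_k$.

The $x_k$ are orthogonal, $|c_k|\le1$, and $|c_k(s)-c_k(-s)|\le D|s|$. These facts and Plancherel's theorem give
$$0\le\Phi\le1,\qquad |\Phi(s)-\Phi(-s)|\le2D|s|,\qquad \int_{\mathbb R}\Phi=2\pi\sum_k\frac{\|Px_k\|^2}{\delta_k}\le2\pi .$$
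We have $\int_0^\infty\sin(us)\,ds/s=\frac\pi2\operatorname{sgn}u$, with uniformly bounded partial integrals. Therefore
$$|\langle Sx,x\rangle|=\Big|\iint\operatorname{sgn}(\xi-\xi')\langle f(\xi),f(\xi')\rangle\,d\xi\,d\xi'\Big|=\frac1\pi\Big|\int_0^\infty\frac{\Phi(s)-\Phi(-s)}s\,ds\Big| .$$
The ranges $(0,1/D)$, $(1/D,1)$ and $(1,\infty)$ contribute at most $2$, $\log D$ and $2\pi$ to the last integral. ∎

**1. Upper bound.** Let $H=JJ^\top$ and $Q=I-H$. The residuals are $\rho_t=Q^t\rho_0$, and $0\preceq H\preceq\eta I$. Let $P$ project onto the smaller of the two groups of coordinates. By Lemma A.1, it suffices to prove
$$\operatorname{Var}\big(\|PQ^t\rho_0\|^2\big)\le\frac1\pi\log n+21. \tag{A.5}$$

Put $s_j=\eta2^{-j}$ and $\ell=\lceil\log_2\tau\rceil$, so that $Ts_\ell\le1$. Let $\Pi_j$ be the spectral projection of $H$ for $(s_{j+1},s_j]$ if $0\le j<\ell$, and for $[0,s_\ell]$ if $j=\ell$. Write $x_j=\Pi_j\rho_0$ and $u_j(t)=Q^tx_j$. With $U$ as in Lemma A.2,
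$$\|PQ^t\rho_0\|^2=2\langle UQ^t\rho_0,\rho_0\rangle+\sum_j\|Pu_j(t)\|^2+2\sum_{j<k}\langle Pu_j(t),u_k(t)-x_k\rangle. \tag{A.6}$$

*First term.* Its variation equals $2\langle UW\rho_0,\rho_0\rangle$, where $W=\sum_{t<T}\pm(Q^{t+1}-Q^t)$ for suitable signs. The spectrum of $Q$ lies in $[0,1]$, so $\|W\|\le1$. The variation is thus at most $\frac1\pi\log D+4$.

Now $\sum_k\|P\Pi_k\|^2\le\sum_k\operatorname{tr}(P\Pi_k)=\min\{N_r,N_b\}$. The same sum is at most the number of nonzero $\Pi_k$, which is at most $\min\{d+1,\ \ell+1,\ \log_2\kappa+3\}$. Hence $D\le4n$, and also $D\le4\log(3\kappa)$.

*Second term.* For $j<\ell$,
$$\|u_j(t)\|\le(1-s_j/2)^t\|x_j\|,\qquad \|\Delta u_j(t)\|\le s_j(1-s_j/2)^t\|x_j\| .$$
For every $k$, we have $\|\Delta u_k(t)\|\le s_k\|x_k\|$. Thus $\sum_{t<T}\|\Delta u_j(t)\|\le2\|x_j\|$ for all $j\le\ell$. The second term has variation at most $4\sum_j\|x_j\|^2=4$.

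*Third term.* The increment of the $(j,k)$ summand is
$$\langle P\Delta u_j(t),u_k(t)-x_k\rangle+\langle Pu_j(t+1),\Delta u_k(t)\rangle .$$
Since $\|u_k(t)-x_k\|\le ts_k\|x_k\|$, the variation of this summand is at most
$$s_k\|x_j\|\|x_k\|\sum_{t\ge0}(ts_j+1)(1-s_j/2)^t\le6\cdot2^{j-k}\|x_j\|\|x_k\| .$$
By Cauchy–Schwarz, $\sum_{j<k}2^{j-k}\|x_j\|\|x_k\|\le1$. The third term therefore has variation at most $12$.

Adding the three bounds gives $\frac1\pi\log(4n)+20$, which proves (A.5).

**2. Lower bound.** Let $m=\lfloor n/(8\log n)\rfloor$. We may assume $m\ge1$. Define an $m\times m$ matrix by
$$O_{jk}=\frac1{m\sin\alpha_{jk}},\qquad \alpha_{jk}=\frac{\pi(k-j+\frac12)}m .$$
Summing a geometric series gives $\frac1m\sum_{l=0}^{m-1}e^{2\mathrm il\alpha_{jk}}=\mathrm ie^{-\mathrm i\alpha_{jk}}O_{jk}$. The left side is the matrix of inner products between two orthonormal Fourier bases of $\mathbb C^m$. The phase on the right splits into a row factor and a column factor. Hence $O$ is orthogonal. Moreover,
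$$O_{jk}\ge\frac1{\pi(k-j+\frac12)}\quad(k\ge j),\qquad O_{jk}\le-\frac1{\pi(j-k-\frac12)}\quad(k<j). \tag{A.7}$$

On vectors $z=(z',z'')\in\mathbb R^m\times\mathbb R^m$, consider the orthogonal projection of rank $m$
$$P=\frac12\begin{pmatrix}I&O\\O^\top&I\end{pmatrix},\qquad \|Pz\|^2=\tfrac12\|z\|^2+\langle z',Oz''\rangle .$$
Order the coordinates as $z'_1,z''_1,z'_2,z''_2,\dots$. Let every coordinate of $\rho_0$ equal $(2m)^{-1/2}$. Let $z^{(l)}$ be $\rho_0$ with its first $l$ coordinates set to zero.

Deleting $z'_j$ changes $\langle z',Oz''\rangle$ by $-\frac1{2m}\sum_{k\ge j}O_{jk}$. Deleting $z''_j$ next changes it by $-\frac1{2m}\sum_{i>j}O_{ij}$. By (A.7), each change has absolute value at least $\log(m-j+1)/(2\pi m)$. The term $\frac12\|z\|^2$ varies by $\frac12$ in total. Therefore
$$\sum_{l<2m}\Big|\|Pz^{(l+1)}\|^2-\|Pz^{(l)}\|^2\Big|\ge\frac{\log m!}{\pi m}-\frac12\ge\frac1\pi\log m-1. \tag{A.8}$$

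We now make gradient descent pass near these points. Put $\Lambda=16m$. In the same ordering, let $H$ be diagonal with entries $\sigma_i=\eta\Lambda^{1-2i}$ for $1\le i\le2m$. Set $t_l=\lceil\Lambda^{2l}/\eta\rceil$ for $0\le l\le2m$. Since $4m\log(16m)\le n\le\log\tau$, we have $t_{2m}\le T$.

For $i\le l$ we have $\sigma_it_l\ge\Lambda$, and for $i>l$ we have $\sigma_it_l\le2/\Lambda$. Hence $\|Q^{t_l}\rho_0-z^{(l)}\|\le2/\Lambda$. Replacing $z^{(l)}$ by $Q^{t_l}\rho_0$ changes the sum in (A.8) by at most $2m\cdot8/\Lambda=1$.

Finally, let $\rho_b(\theta)$ and $\rho_r(\theta)$ be the coordinates of $PH^{1/2}\theta$ and $(I-P)H^{1/2}\theta$ in orthonormal bases of the two ranges. Start from $\theta_0=H^{-1/2}\rho_0$, and pad with zero residuals and unused parameters. Both losses vanish at $\theta=0$. Lemma A.1 gives $\mathcal A_T\ge\frac1\pi\log m-3$, as required. ∎

### A.3 Proof of Theorem 4.3

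For the lower bound, take the better of the example in Theorem 4.2 and the padded example in part 4 of Section A.1. The latter is needed only when $\gamma T\ge1$.

For the upper bound, we may assume $\gamma>0$ and obtain $\gamma=0$ as a limit. After normalization, $\|J\|^2\le\frac12$ and $J$ is $\gamma$-Lipschitz on the ball of radius $\sqrt T$. Write $\rho_t=\rho(\theta_t)$, $J_t=J(\theta_t)$ and $v_t=-J_t^\top\rho_t=\Delta\theta_t$. Let $\bar J_t$ be the mean of $J$ on the segment $[\theta_t,\theta_{t+1}]$, so that $\Delta\rho_t=\bar J_tv_t$. Let $P$ be as in (A.5).

**1. Descent.** We show by induction that
$$\|\rho_t\|^2+\sum_{s<t}\|v_s\|^2\le1\qquad(t\le T). \tag{A.9}$$
Suppose this holds at some $t<T$. Since $\|v_t\|\le\|\rho_t\|$, we get $\sum_{s\le t}\|v_s\|^2\le1$, and so $\|\theta_{t+1}-\theta_0\|\le\sqrt{t+1}$. The next segment thus lies in the ball, and $\bar J_t$ is within $\gamma\|v_t\|/2$ of both $J_t$ and $J_{t+1}$. It follows that
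$$\|\rho_{t+1}\|^2\le\|\rho_t\|^2+\big(-2+\gamma+\tfrac12\big)\|v_t\|^2\le\|\rho_t\|^2-\|v_t\|^2 .$$
This proves (A.9) and shows that Lemma A.1 applies.

**2. Early times.** Put $T_1=\min\{T,\lfloor1/(6\gamma)\rfloor\}$. We compare with the linearized run in total variation. Let
$$\tilde\rho_t=(I-J_0J_0^\top)^t\rho_0,\qquad e_t=\rho_t-\tilde\rho_t,\qquad z_t=\Delta e_t,\qquad w_t=v_t+J_0^\top\tilde\rho_t .$$
Since $\sigma(1-\sigma)^t\le1/(t+1)$ on $[0,1]$, we have $\|\Delta\tilde\rho_t\|\le1/(t+1)$. Direct substitution gives $w_0=0$ and
$$z_t=J_0w_t+p_t,\qquad w_{t+1}=w_t-J_0^\top z_t-q_t,$$
where
$$p_t=(\bar J_t-J_0)v_t,\qquad q_t=(J_t-J_0)^\top\Delta\rho_t+(J_{t+1}-J_t)^\top\rho_{t+1}.$$

Fix $S\le T_1$ and let $E_S=\sum_{t<S}\|z_t\|$. By (A.9), $\sum_{t<S}\|p_t\|^2\le\gamma^2S$ and
$$\sum_{t<S}\|q_t\|\le\gamma\sum_{t<S}\Big(\frac{\sqrt t}{t+1}+\sqrt t\,\|z_t\|+\|v_t\|\Big)\le\gamma\sqrt S\,(3+E_S).$$
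Using $J_0w_t=z_t-p_t$ and $\|J_0\|^2\le\frac12$, we obtain
$$\|w_t-J_0^\top z_t\|^2\le\|w_t\|^2-\tfrac32\|z_t\|^2+2\|p_t\|\|z_t\|\le\|w_t\|^2-\|z_t\|^2+2\|p_t\|^2 .$$
Thus $Y_t=(\|w_t\|^2+\sum_{s<t}\|z_s\|^2)^{1/2}$ satisfies $Y_{t+1}\le(Y_t^2+2\|p_t\|^2)^{1/2}+\|q_t\|$. By induction,
$$Y_S\le\Big(2\sum_{t<S}\|p_t\|^2\Big)^{1/2}+\sum_{t<S}\|q_t\| .$$
Therefore $E_S\le\sqrt S\,Y_S\le\gamma S(5+E_S)$. Since $\gamma S\le\frac16$, we conclude that
$$\|e_S\|\le E_S\le6\gamma S\le1 .$$

Now $\|P\rho_t\|^2-\|P\tilde\rho_t\|^2=2\langle Pe_t,\tilde\rho_t\rangle+\|Pe_t\|^2$. The variation of this difference on $[0,T_1]$ is at most
$$4E_{T_1}+2\sum_{t<T_1}\frac{\|e_t\|}{t+1}\le4+12\gamma T_1\le6 .$$
By (A.5), the variation of $\|P\rho_t\|^2$ on $[0,T_1]$ is at most $\frac1\pi\log n+27$.

**3. Late times.** Suppose $T_1<T$. By (A.9), some $t_0\le T_1$ has $\|v_{t_0}\|^2\le1/(T_1+1)\le6\gamma$. For $t<T$,
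$$v_{t+1}=(I-\bar J_t^\top\bar J_t)v_t-(J_{t+1}-\bar J_t)^\top\rho_{t+1}-(\bar J_t-J_t)^\top\rho_t .$$
The first term has squared norm at most $\|v_t\|^2-\|\Delta\rho_t\|^2$. The other two together have norm at most $\gamma\|v_t\|$. Hence
$$\|v_{t+1}\|^2\le(1+3\gamma)\|v_t\|^2-\|\Delta\rho_t\|^2 .$$
Summing from $t_0$ and using (A.9) gives $\sum_{t_0\le t<T}\|\Delta\rho_t\|^2\le9\gamma$. The variation of $\|P\rho_t\|^2$ on $[T_1,T]$ is therefore at most
$$2\sum_{T_1\le t<T}\|\Delta\rho_t\|\le6\sqrt{\gamma T}.$$
Lemma A.1 completes the proof. ∎

### A.4 Proof of Proposition 4.4

We use the original scaling. For each rule, $g_t$ is an orthogonal projection of $\nabla\mathcal L(\theta_t)$ onto a subspace, or the mean of two such projections. Hence $\langle\nabla\mathcal L(\theta_t),g_t\rangle\ge\|g_t\|^2$ and $\|g_t\|\le\|\nabla\mathcal L(\theta_t)\|$. The descent lemma gives $\Delta\mathcal L\le-\frac34\lambda\|g_t\|^2$.

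By [2, Propositions 4.3 and 4.6], $g_t\in\mathbf K_t^*$. Thus $\Delta\mathcal L_i\le\frac12\beta\lambda^2\|g_t\|^2$ for both losses. Summing proves $\mathcal A_T\le2\lambda\beta$.

For the second claim, each rule can be written as $g_t=\alpha_ra+\alpha_bb$ with $\alpha_r,\alpha_b\ge\frac12$. For Center this follows from its formula. Projection adds a nonnegative multiple of $a$ or $b$ to $a+b$. Average changes $a+b$ only when $\langle a,b\rangle<0$, and its weights are then $\frac12(1-\langle a,b\rangle/\|a\|^2)$ and $\frac12(1-\langle a,b\rangle/\|b\|^2)$.

By convexity, both $a$ and $b$ have nonnegative inner product with $\theta_t-\theta^*$. Using [17, Theorem 2.1.5] for the second inequality,
$$2\langle g_t,\theta_t-\theta^*\rangle\ge\langle\nabla\mathcal L(\theta_t),\theta_t-\theta^*\rangle\ge\mathcal L(\theta_t)+\frac{\|\nabla\mathcal L(\theta_t)\|^2}{2\beta}\ge\mathcal L(\theta_t)+\lambda\|g_t\|^2 .$$
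Therefore $\|\theta_{t+1}-\theta^*\|^2\le\|\theta_t-\theta^*\|^2-\lambda\mathcal L(\theta_t)$. Summing over $t<T$ and using the monotonicity of $\mathcal L(\theta_t)$ gives the claim. ∎
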